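# Matching the Best Linear Stopping Policy in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional optimal stopping problems are commonly addressed with linear policies, which stop according to the sign of a weighted sum of a few basis functions. Neither least squares Monte Carlo nor direct policy optimization is guaranteed to match the best policy in this class. We give an algorithm with this guarantee. Suppose that the number of basis functions is fixed and that their values follow an Itô process with bounded drift and bounded, nondegenerate volatility. Using only sample trajectories, the algorithm solves one linear program and returns a randomized policy whose expected reward is at least that of the best linear policy minus $\epsilon$. Its running time is polynomial in both the horizon and $1/\epsilon$. The state may have any dimension, the basis functions need not be Markovian, and the rewards are only assumed to be bounded. The proof shows that the event of surviving an arbitrary time-varying boundary is, up to small probability, a disjoint union of events from a fixed dictionary of polynomial size. The returned policy uses past observations, and this is unavoidable: obtaining the same guarantee with a linear policy is NP-hard, even when the only nonconstant basis function is a Brownian motion.

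## 1. Introduction

In an optimal stopping problem, a decision maker observes a stochastic system for $T$ periods and chooses when to collect a state-dependent reward. The standard example is the exercise of an option on many assets. When the state is high-dimensional, dynamic programming is out of reach, and the usual remedy is to summarize the state by a few basis functions. A *linear policy* stops as soon as a weighted sum of these functions is positive, with different weights in each period.

The least squares Monte Carlo (LSM) method of Longstaff and Schwartz (2001) selects the weights by regression. Guan and Mišić (2022) showed that this can be far from the best choice, even when the only basis functions are a constant and the payoff. They proposed maximizing the sample average reward directly, after smoothing the policy by logistic randomization. Their statistical guarantees concern a non-convex problem, which they prove NP-hard when the weights are tied across periods and which they solve heuristically.

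This leaves the question behind their work unanswered: *can one efficiently compute, from trajectories alone, a policy that is as good as the best linear policy?*

The difficulty is present even with two basis functions. A summary of a high-dimensional state is usually not Markovian. The best boundary in one period then depends on which trajectories the earlier boundaries have let through, so backward induction does not apply. Exhaustive search takes time exponential in $T$.

We answer the question affirmatively for basis functions that follow a nondegenerate Itô process. Our contributions are as follows.

1. **Model:** We introduce *tube policies*. These are randomized policies that are linear in a fixed collection of basis functions of the observed path. The collection does not depend on the process or on the rewards.

2. **Approximation guarantee:** We prove that polynomially many such basis functions reproduce every linear policy, except on an event of small probability (Theorem 1). The boundaries may change arbitrarily from one period to the next. The result also covers convex continuation regions and monotone stopping regions.

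3. **Algorithm:** We show that a single linear program yields a tube policy that matches the best of all these policies to within $\epsilon$, in time polynomial in $T$ and $1/\epsilon$ (Theorem 3). This is our main result. To our knowledge, it is the first fully polynomial best-in-class guarantee for non-Markovian basis functions and arbitrary bounded rewards.

4. **Complexity:** We prove that the same guarantee is NP-hard to achieve with a policy that uses only the current basis function values, even with two basis functions and unrestricted weights (Theorem 2). We also show, under cryptographic assumptions, that neither nondegeneracy nor the fixed number of basis functions can simply be dropped.

The degree of our polynomial is large, and depends on the number of basis functions and on the drift and volatility bounds. Our results concern computational complexity, and we make no numerical claims.

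Section 2 reviews related work, and Section 3 defines the problem and the policy classes. Section 4 presents the approximation theorem. Section 5 gives the hardness result and the algorithm. Section 6 discusses option pricing, and Section 7 concludes. All proofs are in the electronic companion.

## 2. Literature Review

Our work draws on three streams of research.

**Optimal stopping and policy optimization.** Regression methods (Longstaff and Schwartz 2001, Tsitsiklis and Van Roy 2001) have guarantees in terms of how well the basis functions approximate continuation values. That error can be large even when a linear policy is optimal.

Direct policy search has been studied by Andersen (2000), Belomestny (2011), Goel et al. (2017), Bayer et al. (2021), Ciocan and Mišić (2022) and Guan and Mišić (2022). This work provides heuristics and statistical bounds, but no polynomial-time method that matches the best policy in the class. Sturt (2023) emphasizes that dynamic programming does not find the best memoryless policy for a non-Markovian process, and develops a robust optimization approach to that problem.

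Chen and Goldberg (2018) approximate the unrestricted optimum in time polynomial in $T$ for each fixed accuracy. Their method needs a simulator that can be restarted from any history, whereas we observe only independent trajectories. Our linear program builds on the classical fact that randomized stopping times form a convex set on which the reward is linear (Baxter and Chacon 1977).

**Agnostic learning.** It is a standard idea in learning theory to compete with a non-convex class by optimizing over a linear space that approximates it (Kalai et al. 2008). The closest result to ours in this stream is that of Klivans et al. (2008), who learn intersections of $T$ halfspaces in $n$-dimensional Gaussian space in time $n^{O(\log T/\epsilon^4)}$. When the basis functions follow a Brownian motion, the event that a linear policy has not yet stopped is such an intersection in path space. For these events we obtain an exponent that depends on neither $T$ nor $\epsilon$, and we do not need the process to be Gaussian.

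**Boundary crossing and Hardy inequalities.** The walk-on-spheres method (Muller 1956, Binder and Braverman 2012) and adaptive enclosures of Brownian paths (Beskos et al. 2012) resolve a path finely only when it is near a boundary. Our tubes use the same idea. To bound the number of close approaches, we adapt the maximal-function proof of Hardy's inequality (Kinnunen and Martio 1997, Hajłasz 1999) to non-Markovian processes. We combine it with the entropy bound on the drift of a conditioned process (Föllmer 1985, Léonard 2012).

## 3. Problem Definition

### 3.1. Optimal stopping problem

Period $t\in[T]=\{1,\dots,T\}$ takes place at time $t/T$. We work with a filtration $(\mathcal F_u)_{u\in[0,1]}$ that satisfies the usual conditions. The state $\mathbf x(t)$ is $\mathcal F_{t/T}$-measurable and takes values in an arbitrary space. Stopping in period $t$ earns $g_t=g(t,\mathbf x(t))$, and never stopping earns $g_\infty=0$. A policy $\pi$ with stopping period $\tau_\pi$ has value $J(\pi)=\mathbb E[g_{\tau_\pi}]$.

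**Assumption 1.** *The rewards satisfy $0\le g_t\le1$.*

There are $K=m+1$ basis functions, the first of which is constant. We write $\Phi(\mathbf x(t))=(1,y_t)$ and call $y_t\in\mathbb R^m$ the *feature vector*.

**Assumption 2.** *We have $y_t=y(t/T)$, where*
$$y(u)=\int_0^u\mu(s)\,ds+M(u).$$
*Here $M$ is a continuous local martingale with $M(0)=0$ and quadratic covariation $\int_0^u a(s)\,ds$. The processes $\mu$ and $a$ are progressively measurable, and for some constant $\Lambda\ge1$,*
$$\|\mu\|\le\Lambda,\qquad I_m\preceq a\preceq\Lambda^2I_m .$$

Norms are Euclidean unless indicated. The class of linear policies is invariant under invertible affine changes of the features. For a deterministic initial value, the conditions $y(0)=0$ and $a\succeq I_m$ are therefore normalizations. The coefficients may depend on the whole history of the system, with no continuity requirement.

The algorithm knows $\Lambda$ and observes $\Omega$ independent copies of $(y_t,g_t)_{t\in[T]}$. It knows nothing else about the system.

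### 3.2. Linear policies and thick policies

A *deterministic linear policy* stops in the first period with $\mathbf b_t\cdot(1,y_t)>0$, where $\mathbf b_1,\dots,\mathbf b_T\in\mathbb R^K$ are unrestricted. Let $J^*_{\rm lin}$ be the supremum of $J$ over these policies. The logistic policies of Guan and Mišić (2022) are, as they observe, mixtures of deterministic linear policies. Their values are thus also at most $J^*_{\rm lin}$.

Our guarantee holds against a larger class. For $\kappa\in(0,1]$, call a Borel set $H\subseteq\mathbb R^m$ *$\kappa$-thick* if, for every $z\in H$ and $\rho\in(0,1]$, it contains an open ball of radius $\kappa\rho$ whose center is within distance $\rho$ of $z$. Examples include the following.

- The empty set, halfspaces and complements of closed convex sets are $1$-thick.
- Borel sets that are closed under increasing the coordinates are $m^{-1/2}$-thick. The same is true for decreasing the coordinates.
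- Epigraphs of $L$-Lipschitz functions are $(1+L^2)^{-1/2}$-thick.

A *$\kappa$-thick policy* stops in the first period with $y_t\in H_t$, where $H_1,\dots,H_T$ are arbitrary $\kappa$-thick sets. Let $J^*_\kappa$ be the supremum of $J$ over these policies. Then $J^*_\kappa\ge J^*_{\rm lin}$.

### 3.3. Tube policies

A *cell* of level $j\ge0$ is a time interval $I=(i4^{-j},(i+1)4^{-j}]$, where $i$ is an integer with $0\le i<4^j$. Each cell has four children, and $(0,1]$ is the *root*. A *tree* $\mathcal N$ is a finite set of cells that contains the root and the parent of each of its other members. Its *frontier* $\partial\mathcal N$ consists of the children of its members that are not themselves members. The frontier partitions $(0,1]$ into $3|\mathcal N|+1$ cells.

A *box* of level $j$ is a set $B=\prod_{k=1}^m[l_k2^{-j},r_k2^{-j})$ with integers $l_k<r_k$. Its *width* is $\operatorname{wd}(B)=\max_k(r_k-l_k)$.

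Fix a period $t$, and call $1/T,\dots,t/T$ the *observation times*. For a path $(y_1,\dots,y_t)$ and a cell $I$, let $B(I)$ be the smallest box of the same level that contains every $y_r$ with $r\le t$ and $r/T\in I$. We set $B(I)=\emptyset$ if there is no such $r$. For the root, we also require the box to contain the origin.

A *tube* $c$ for period $t$ consists of a tree $\mathcal N$, all of whose cells contain an observation time, and a set $B_I$ for each $I\in\mathcal N\cup\partial\mathcal N$. We require that:

- $B_I$ is a box of the same level as $I$ if $I$ contains an observation time, and is empty otherwise;
- the root's box contains the origin;
- each child's set is contained in its parent's box.

The *size* of the tube is $\sum_{I\in\mathcal N}\operatorname{wd}(B_I)$. A path *follows* the tube if $B(I)=B_I$ for all $I\in\mathcal N\cup\partial\mathcal N$, and $\psi_c(y_1,\dots,y_t)$ denotes the indicator of this event. A tube thus describes a path coarsely at some times and finely at others.

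Let $\mathcal D_t(R)$ be the set of tubes for period $t$ with size at most $R$, and let $d=\sum_t|\mathcal D_t(R)|$. For weights $\mathbf w\in[0,1]^d$, define the scores
$$S_0=1,\qquad S_t=\sum_{c\in\mathcal D_t(R)}w_{t,c}\,\psi_c(y_1,\dots,y_t).\tag{1}$$
The *tube policy* $\pi_{\mathbf w}$ draws one independent uniform variable $U\in(0,1)$ and stops in the first period with $S_t<U$.

## 4. Approximation Properties

Fix $t\in[T]$ and $\kappa$-thick sets $H_1,\dots,H_t$. Define the *survival event*
$$\mathcal E_t=\{y_r\notin H_r\text{ for all }r\le t\}.$$
Let $t_0\in[T]$ be any period such that $H_r=\emptyset$ for $r<t_0$. The choice $t_0=1$ is always allowed.

**Theorem 1.** *Suppose that Assumption 2 holds.*

*(a) For every positive integer $R$, we have $|\mathcal D_t(R)|\le2^{14mR}$.*

*(b) There is a constant $C_1=C_1(m,\Lambda,\kappa)$ with the following property. If $\eta\in(0,1/2]$ and $R\ge C_1\log\big(T/(t_0\eta)\big)$, then there is a set $\mathcal C_t\subseteq\mathcal D_t(R)$ such that*
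$$\sum_{c\in\mathcal C_t}\psi_c\le\mathbb I\{\mathcal E_t\}$$
*on every path, and equality holds with probability at least $1-\eta$.*

The survival event can depend on fine details of all $t$ observations. The theorem says that it is nevertheless certified, with high probability, by $O(\log(T/\eta))$ bits. This includes the bits that specify where the path must be examined. There are only polynomially many such certificates, so we can use all of them as basis functions without knowing the boundary.

The proof (Section EC.3) subdivides a cell whenever its box meets a stopping region. The main task is to bound the number of subdivisions, for which we count close approaches to the stopping regions.

A *window* is either a cell, or a cell moved to the left by two thirds of its length, provided that it remains inside $(0,1]$. Given $A\ge1$, a window $(s,s+h]$ is *critical* if some period $r\le t$ satisfies
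$$s+h/3\le r/T\le s+h\qquad\text{and}\qquad\operatorname{dist}(y(s),H_r)<A\sqrt h.$$
Let $N$ be the number of critical windows, counted over all levels.

**Proposition 1.** *Under Assumption 2, there is a constant $C_2=C_2(m,\Lambda,\kappa,A)\ge1$ such that, for all $k\ge0$,*
$$\mathbb P\big(\mathcal E_t\cap\{N\ge k\}\big)\le e^{1-k/C_2}.$$

Each critical window carries a constant probability of stopping. These probabilities cannot simply be multiplied, because nested windows may all refer to the same period.

The proof (Section EC.2) instead conditions on the event in the proposition. The conditioned process must have a substantial drift in every critical window. A maximal inequality shows that these requirements add up across levels, so the expected integral of the squared drift is at least of order $k$. On the other hand, the drift created by conditioning is controlled by the logarithm of the event's probability.

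## 5. Solution Methodology

### 5.1. Complexity of finding the best linear policy

We first show that one must look outside the linear class. A policy is *memoryless* if in period $t$ it stops with a probability that depends only on $t$ and $y_t$, using independent randomization in each period. Deterministic and logistic linear policies are memoryless. Whenever we say that an algorithm returns a policy, we require that policy to be executable in polynomial time.

**Theorem 2.** *Let $m=1$ and let $y$ be a standard Brownian motion. Suppose that a randomized algorithm runs in time polynomial in $T$ and $1/\epsilon$ and, for all rewards satisfying Assumption 1, returns with probability at least $2/3$ a memoryless policy with value at least $J^*_{\rm lin}-\epsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof (Section EC.4) is a reduction from MAX-CUT. The rewards in the reduction are explicit, so the difficulty does not come from having to learn the model. The reduction of Guan and Mišić (2022) uses a growing number of basis functions and weights tied across periods. Theorem 2 needs neither.

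### 5.2. Linear programming algorithm

The score $S_t$ is meant to be the probability of not having stopped by period $t$. If the scores were nonincreasing in $t$, the reward on a trajectory would be $\sum_tg_t(S_{t-1}-S_t)$. We penalize violations of monotonicity and define
$$\ell(\mathbf w)=\sum_{t=1}^T\Big[g_t\,(S_{t-1}-S_t)-(S_t-S_{t-1})_+\Big],\tag{2}$$
where $z_+=\max\{z,0\}$. This function is concave and piecewise linear in $\mathbf w$. We show in Section EC.5 that it never exceeds the expected reward of $\pi_{\mathbf w}$ on the trajectory.

**Algorithm 1.** Given a size limit $R$ and trajectories $\omega=1,\dots,\Omega$:

1. Enumerate the tubes in $\mathcal D_1(R),\dots,\mathcal D_T(R)$ and evaluate them on every trajectory.
2. With $S_t(\omega)$ given by (1), solve the linear program
$$\begin{aligned}\max_{\mathbf w,\mathbf z}\quad&\frac1\Omega\sum_{\omega=1}^\Omega\sum_{t=1}^T\Big[g_t(\omega)\big(S_{t-1}(\omega)-S_t(\omega)\big)-z_{\omega,t}\Big]\\ \text{subject to}\quad&z_{\omega,t}\ge S_t(\omega)-S_{t-1}(\omega),\quad z_{\omega,t}\ge0\quad\text{for all }\omega,t,\\&\mathbf w\in[0,1]^d.\end{aligned}\tag{3}$$
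3. Return $\pi_{\hat{\mathbf w}}$, where $\hat{\mathbf w}$ is an optimal weight vector.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\kappa\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$, and run Algorithm 1 with*
$$R=\Big\lceil C_1\log\frac{8T^2}{\epsilon}\Big\rceil,\qquad\Omega=\Big\lceil\frac{800d^2}{\epsilon^2}\Big(d\log\frac{65d}{\epsilon}+\log\frac2\delta\Big)\Big\rceil.$$
*Then, with probability at least $1-\delta$,*
$$J(\pi_{\hat{\mathbf w}})\ \ge\ J^*_\kappa-\epsilon\ \ge\ J^*_{\rm lin}-\epsilon.$$
*The number of trajectories and the running time are at most $\big((T/\epsilon)\log(2/\delta)\big)^C$, where $C$ depends only on $m$, $\Lambda$ and $\kappa$.*

The algorithm reads the features to only $R$ binary places. Rounding the rewards down to multiples of $\epsilon$ changes every policy's value by at most $\epsilon$. The theorem therefore also gives polynomial time in the bit model.

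The proof also shows that, on the same event, the optimal value $\hat v$ of (3) satisfies
$$J^*_\kappa-3\epsilon/4\le\hat v\le J(\pi_{\hat{\mathbf w}})+\epsilon/4.$$
The linear program thus provides an upper bound on what any linear policy can earn.

When the rewards are regular in time and stopping is forbidden during an initial interval, the dependence on the horizon improves considerably.

**Corollary 1.** *Suppose in addition that there are constants $G\ge1$ and $\alpha\in(0,1]$ such that*
$$\mathbb E\Big[\max_{t,t'\in[T]:\ 0\le t'-t\le k}(g_t-g_{t'})\Big]\le G(k/T)^\alpha\qquad\text{for all }k\ge1.$$
*Let $u_0\in(0,1]$. With probability at least $1-\delta$, one can match to within $2\epsilon$ every $\kappa$-thick policy that does not stop before time $u_0$, using*
$$\big(\log(2/\delta)/(u_0\epsilon)\big)^{C'}$$
*trajectories and at most $T$ times as many arithmetic operations. The constant $C'$ depends only on $m,\Lambda,\kappa,G$ and $\alpha$.*

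### 5.3. Role of the assumptions

Theorem 3 uses a lower bound on the volatility, and its exponent grows with $m$. We rely on two known hardness results to show that some such restrictions are needed.

- If local pseudorandom generators with arbitrary polynomial stretch exist, conjunctions cannot be agnostically learned in polynomial time (Daniely and Vardi 2021).
- If the Learning with Errors (LWE) problem is subexponentially hard, halfspaces under the standard Gaussian distribution on $\mathbb R^m$ cannot be agnostically learned in time polynomial in $m$ and $1/\epsilon$ (Diakonikolas et al. 2023).

Both results allow the learner to output any efficiently computable hypothesis.

**Proposition 2.** *Consider algorithms that return a policy of any form with value at least $J^*_{\rm lin}-\epsilon$, with probability at least $2/3$.*

*(a) Under the pseudorandom generator assumption, if the condition $a\succeq I_m$ is removed, no such algorithm runs in time polynomial in $T$ and $1/\epsilon$, even for $m=\Lambda=1$.*

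*(b) Under the LWE assumption, no such algorithm runs in time polynomial in $m$ and $1/\epsilon$, even when $T=2$ and $y$ is a standard Brownian motion.*

## 6. Application to Option Pricing

Consider $n$ assets with known initial prices and dynamics $dP_i=P_i\,(r_i\,du+dM_i)$, where the $M_i$ are continuous local martingales. Suppose that $|r_i|\le\bar r$ and that the covariation rates $\Sigma_{ij}$ of $M_i$ and $M_j$ all lie in $[\sigma_-^2,\sigma_+^2]$, with $\sigma_->0$. This describes assets exposed to a common market factor. The volatilities and correlations may be stochastic and path-dependent.

Let $V=\sum_i\lambda_iP_i$ be a basket with positive weights, and set $y=\sigma_-^{-1}\log(V/V(0))$. The numbers $\theta_i=\lambda_iP_i/V$ form a probability vector, and Itô's formula gives
$$a=\frac{\theta^\top\Sigma\theta}{\sigma_-^2}\in\Big[1,\frac{\sigma_+^2}{\sigma_-^2}\Big],\qquad|\mu|\le\frac{\bar r+\sigma_+^2/2}{\sigma_-}.$$
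Assumption 2 therefore holds with $m=1$ and with $\Lambda$ independent of $n$.

Now consider a basket put, or a basket call with an upper knock-out barrier, with payoffs scaled to $[0,1]$. Take any policy that is linear in the constant, the payoff and the knock-out indicator. Before knock-out, its stopping region in each period is a half-line in $y$, the whole line or the empty set. After knock-out, its decisions do not affect the reward. It thus has the same value as a $1$-thick policy. Theorem 3 matches the best such policy, with a sample size and running time that do not depend on the number of assets.

The max-call benchmark of Guan and Mišić (2022) is covered by taking $y$ to be the normalized vector of log-prices, because thresholds on the maximum price define monotone sets. In that case the exponent does depend on $n$.

## 7. Conclusion

For a fixed number of nondegenerate Itô features, the best linear stopping policy is NP-hard to find, yet its performance can be matched in fully polynomial time from trajectories alone. Allowing the policy to use a short description of the past turns the problem into a linear program.

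Two questions remain. First, our exponent is exponential in a polynomial of $m$, $\Lambda$ and $1/\kappa$. It would be useful to determine its true size, and to test whether generating tubes only as needed gives a practical method. Second, our proof does not cover features with jumps or with volatility that can approach zero, and it would be interesting to know which of these models admit the same guarantee.

## References

Andersen L (2000) A simple approach to the pricing of Bermudan swaptions in the multifactor LIBOR market model. *Journal of Computational Finance* 3(2).

Baxter JR, Chacon RV (1977) Compactness of stopping times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 40.

Bayer C, Belomestny D, Hager P, Pigato P, Schoenmakers J (2021) Randomized optimal stopping algorithms and their convergence analysis. *SIAM Journal on Financial Mathematics* 12(3).

Belomestny D (2011) On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. *Annals of Applied Probability* 21(1).

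Beskos A, Peluchetti S, Roberts G (2012) ε-Strong simulation of the Brownian path. *Bernoulli* 18(4).

Binder I, Braverman M (2012) The rate of convergence of the walk on spheres algorithm. *Geometric and Functional Analysis* 22.

Chen Y, Goldberg DA (2018) Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

Ciocan DF, Mišić VV (2022) Interpretable optimal stopping. *Management Science* 68(3).

Daniely A, Vardi G (2021) From local pseudorandom generators to hardness of learning. *COLT*. arXiv:2101.08303.

Diakonikolas I, Kane DM, Ren L (2023) Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*. arXiv:2302.06512.

Föllmer H (1985) An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems: Filtering and Control* (Springer).

Goel K, Dann C, Brunskill E (2017) Sample efficient policy search for optimal stopping domains. *IJCAI*. arXiv:1702.06238.

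Guan X, Mišić VV (2022) Randomized policy optimization for optimal stopping. arXiv:2203.13446.

Hajłasz P (1999) Pointwise Hardy inequalities. *Proceedings of the American Mathematical Society* 127(2).

Jacod J, Shiryaev AN (2003) *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer).

Kalai AT, Klivans AR, Mansour Y, Servedio RA (2008) Agnostically learning halfspaces. *SIAM Journal on Computing* 37(6).

Kinnunen J, Martio O (1997) Hardy's inequalities for Sobolev functions. *Mathematical Research Letters* 4.

Klivans AR, O'Donnell R, Servedio RA (2008) Learning geometric concepts via Gaussian surface area. *FOCS*.

Léonard C (2012) Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*. arXiv:1101.3958.

Longstaff FA, Schwartz ES (2001) Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies* 14(1).

Muller ME (1956) Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics* 27(3).

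Sturt B (2023) A nonparametric algorithm for optimal stopping based on robust optimization. *Operations Research* 71(5).

Tsitsiklis JN, Van Roy B (2001) Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks* 12(4).

# Electronic Companion: Proofs

## EC.1. Preliminary results

We need three lemmas. The first bounds the oscillation of $y$ over all small trees simultaneously. For a cell $I$ of level $j$ with closure $\bar I$, define
$$D(I)=2^j\operatorname{diam}\{y(u):u\in\bar I\}.$$

**Lemma EC.1.** *There is a constant $\Lambda_1=\Lambda_1(m,\Lambda)$ such that, for every integer $n\ge1$, the following holds with probability at least $1-e^{-n}$: every tree $\mathcal N$ with at most $2n$ cells satisfies $\sum_{I\in\mathcal N}D(I)\le12\Lambda_1n$.*

*Proof.* Let $I$ have level $j$ and left endpoint $s$. Then
$$D(I)\le\Lambda+2\sum_{k=1}^m\xi_k,\qquad\text{where }\xi_k=2^j\sup_{u\in I}|M_k(u)-M_k(s)|.$$
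The exponential martingale inequality gives $\mathbb P(\xi_k\ge x\mid\mathcal F_s)\le2e^{-x^2/(2\Lambda^2)}$. We can therefore choose $\Lambda_1$, depending only on $m$ and $\Lambda$, so that
$$\mathbb E[e^{D(I)/\Lambda_1}\mid\mathcal F_s]\le2.$$

Fix a tree $\mathcal N$ with at most $2n$ cells. Its frontier consists of at most $7n$ disjoint cells. Conditioning successively in time and applying Markov's inequality gives
$$\mathbb P\Big(\sum_{I'\in\partial\mathcal N}D(I')>12\Lambda_1n\Big)\le2^{7n}e^{-12n}.$$
A tree has a prefix-free encoding with four bits per cell, which record the children that belong to it. There are thus at most $2^{8n}$ trees to consider. The union bound gives a failure probability of at most $2^{15n}e^{-12n}\le e^{-n}$.

It remains to pass from the frontier to the tree. Write $j(I)$ for the level of $I$. Each $I\in\mathcal N$ is a union of consecutive frontier cells, so
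$$D(I)\le\sum_{I'\in\partial\mathcal N,\ I'\subset I}2^{j(I)-j(I')}D(I').$$
When we sum over $I\in\mathcal N$, each $D(I')$ receives a coefficient of at most $\frac12+\frac14+\dots=1$. ∎

The second lemma is a standard support estimate. We include a proof to show that it needs no Markov property.

**Lemma EC.2.** *On any filtered probability space, let $W$ be a continuous local martingale with $W(0)=0$ and covariation rate between $I_m$ and $\Lambda^2I_m$. Let $A'\ge1$, $\rho\in(0,1]$ and $\theta\in[1/3,1]$. Let $z$ be $\mathcal F_0$-measurable with $\|z\|\le A'$. Then*
$$\mathbb P(\|W(\theta)-z\|<\rho\mid\mathcal F_0)\ge p,$$
*where $p>0$ depends only on $m,\Lambda,A'$ and $\rho$.*

*Proof.* Let $Z(u)=(W(u)-uz/\theta)/\rho$. Its drift $b$ satisfies $\|b\|\le3A'/\rho$, and its covariation rate $a'$ lies between $I_m$ and $\Lambda^2\rho^{-2}I_m$. Let $\zeta$ be its exit time from the open unit ball, and put $f=1-\|Z\|^2$.

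Set $C_0=12A'/\rho+2m\Lambda^2/\rho^2$ and $\gamma=(4+C_0)^2/16$. By Itô's formula, the drift of $f^2$ before $\zeta$ is
$$4Z^\top a'Z-4f\,Z\cdot b-2f\operatorname{tr}a'\ \ge\ 4(1-f)-C_0f\ \ge\ -\gamma f^2,$$
where the last inequality is $(\sqrt\gamma f-2)^2\ge0$.

Hence $e^{\gamma(u\wedge\zeta)}f(u\wedge\zeta)^2$ is a bounded submartingale on $[0,\theta]$. It starts at one and vanishes at $\zeta$, so $\mathbb P(\zeta>\theta\mid\mathcal F_0)\ge e^{-\gamma}$. On the event $\{\zeta>\theta\}$ we have $\|W(\theta)-z\|<\rho$. ∎

The third lemma is a special case of the entropy bound of Föllmer (1985). The argument follows Léonard (2012).

**Lemma EC.3.** *Let $\Gamma\in\mathcal F_1$ have positive probability, and let $\mathbb Q=\mathbb P(\cdot\mid\Gamma)$. Under $\mathbb Q$ we can write $y(u)=\int_0^u\nu(s)\,ds+\tilde M(u)$, where $\tilde M$ is a continuous local martingale with covariation rate $a$, and*
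$$\mathbb E_{\mathbb Q}\int_0^1\|\nu\|^2du\le4\Lambda^2\Big(1+\log\frac1{\mathbb P(\Gamma)}\Big).$$

*Proof.* We use Girsanov's theorem for absolutely continuous changes of measure (Jacod and Shiryaev 2003, Theorem III.3.24). It gives a predictable process $v$ such that $\tilde M=M-\int v\,du$ is a continuous $\mathbb Q$-local martingale with the same covariation as $M$.

For $n\ge1$, let $f=\Lambda^{-2}v\,\mathbb I\{\|v\|\le n\}$ and
$$X=\int_0^1f\cdot dM-\frac12\int_0^1f^\top af\,du.$$
Since $\mathbb E_{\mathbb P}e^X\le1$, we have $\mathbb E_{\mathbb Q}e^X\le1/\mathbb P(\Gamma)$. The processes $f$ and $a$ are bounded, so $\int f\cdot d\tilde M$ has mean zero under $\mathbb Q$. Jensen's inequality now gives
$$\log\frac1{\mathbb P(\Gamma)}\ge\mathbb E_{\mathbb Q}\int_0^1\Big(f\cdot v-\frac12f^\top af\Big)du\ge\frac1{2\Lambda^2}\,\mathbb E_{\mathbb Q}\int_0^1\|v\|^2\,\mathbb I\{\|v\|\le n\}\,du.$$
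Let $n\to\infty$, set $\nu=\mu+v$, and use $\|\nu\|^2\le2\Lambda^2+2\|v\|^2$. ∎

## EC.2. Proof of Proposition 1

Let $\Gamma=\mathcal E_t\cap\{N\ge k\}$. We may assume that $\mathbb P(\Gamma)>0$. Take $\mathbb Q$, $\nu$ and $\tilde M$ from Lemma EC.3. Extend $\nu$ by zero outside $[0,1]$, and put $\mathcal F_s=\mathcal F_0$ for $s<0$ and $\mathcal F_s=\mathcal F_1$ for $s>1$. For an interval $I=(s,s+h]$, define
$$X_I=\mathbb E_{\mathbb Q}\Big[\frac1h\int_I\|\nu\|\,du\ \Big|\ \mathcal F_s\Big].$$

*Step 1: a critical window requires drift.* Let $p$ be the constant of Lemma EC.2 for $A'=A+1$ and $\rho=\kappa/2$, and put $c_0=p\kappa/2$. We claim that for every window $I=(s,s+h]$,
$$X_I\ge c_0/\sqrt h\qquad\mathbb Q\text{-almost surely on the event that $I$ is critical.}\tag{4}$$

Choose a countable dense subset of each $H_r$. The event that $I$ is critical is a countable union of events
$$F=\{\|y(s)-z\|<A\sqrt h\}\in\mathcal F_s,$$
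where $r\le t$ satisfies $r/T\in[s+h/3,s+h]$ and $z$ belongs to the chosen subset of $H_r$. Fix one such $r$ and $z$. By thickness, $H_r$ contains an open ball of radius $\kappa\sqrt h$ about a point $z'$ with $\|z'-z\|\le\sqrt h$.

Apply Lemma EC.2 under $\mathbb Q$, with the filtration $(\mathcal F_{s+hu})_u$, to
$$W(u)=\frac{\tilde M(s+hu)-\tilde M(s)}{\sqrt h},\qquad\theta=\frac{r/T-s}{h},$$
and the target $\mathbb I\{F\}\,(z'-y(s))/\sqrt h$. On $F$, with conditional probability at least $p$,
$$\big\|y(s)+\tilde M(r/T)-\tilde M(s)-z'\big\|<\kappa\sqrt h/2.$$
Under $\mathbb Q$, however, $y_r\notin H_r$ almost surely, so $\|y_r-z'\|\ge\kappa\sqrt h$. Whenever both inequalities hold, $\int_I\|\nu\|\,du\ge\kappa\sqrt h/2$. This proves (4).

*Step 2: summing over windows.* For $o\in\{0,1/3\}$, let $\mathcal P_j^o$ be the partition of $(o-1,o+1]$ into half-open intervals with endpoints in $o+4^{-j}\mathbb Z$. These partitions become finer as $j$ increases. Unshifted windows of level $j$ belong to $\mathcal P^0_j$. Since $4^j\equiv1\pmod3$, shifted windows of level $j$ belong to $\mathcal P_j^{1/3}$.

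Fix $o$, and consider the product of $\mathbb Q$ with Lebesgue measure on $(o-1,o+1]$. Let $\mathcal H_j$ be the $\sigma$-field generated by the sets $F\times I$, where $I\in\mathcal P_j^o$ has left endpoint $s$ and $F\in\mathcal F_s$. A subinterval starts no earlier than its parent, so $\mathcal H_j\subseteq\mathcal H_{j+1}$.

Define $X_j(u)=X_I$ for $u\in I\in\mathcal P_j^o$. Then $X_j$ is the conditional expectation of $\|\nu\|$ given $\mathcal H_j$. Doob's $L^2$ inequality gives
$$\mathbb E_{\mathbb Q}\int\sup_jX_j(u)^2\,du\le4\,\mathbb E_{\mathbb Q}\int_0^1\|\nu\|^2du.\tag{5}$$

A time $u$ lies in at most one window of each level in this family. Summing a geometric series and applying (4), we obtain
$$\sum_{\text{critical }I\ni u}\frac1{|I|}\le\frac43\sup_{\text{critical }I\ni u}\frac1{|I|}\le\frac4{3c_0^2}\sup_jX_j(u)^2.$$
The integral of the left side over $u$ is the number of critical windows in the family. Adding the two families and using (5) and Lemma EC.3 gives
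$$k\le\mathbb E_{\mathbb Q}N\le\frac{32}{3c_0^2}\,\mathbb E_{\mathbb Q}\int_0^1\|\nu\|^2du\le\frac{43\Lambda^2}{c_0^2}\Big(1+\log\frac1{\mathbb P(\Gamma)}\Big).$$
The proposition follows with $C_2=43\Lambda^2/c_0^2$. ∎

## EC.3. Proof of Theorem 1

*Proof of part (a).* We encode a tube as a bit string. If the root's box has width $b$, its endpoints satisfy $0\le-l_k\le b-1$ and $0\le r_k-1\le b-1$. Writing these numbers in unary, with terminators, takes at most $2mb$ bits.

Next, visit the cells of $\mathcal N$ in breadth-first order. At a cell whose box has width $b$, use four bits to record which children belong to $\mathcal N$, and then record the children's nonempty boxes. Each of the at most $8m$ endpoints has at most $2b\le2^b$ possible values, so $b$ bits suffice for it. The cell therefore uses at most $8mb+4\le12mb$ bits.

The decoder knows each width before it needs it, and knows when the string ends. The code is thus prefix-free, and a tube of size at most $R$ has a codeword of length at most $14mR$. This proves the bound. It also shows that the tubes can be enumerated by decoding all strings of that length.

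*Proof of part (b).* We proceed in three steps.

*Step 1: the tube of a path.* For a path $\mathbf y=(y_1,\dots,y_t)$, let $\mathcal N(\mathbf y)$ consist of the root and all cells $I$ such that
$$B(I)\cap H_r\ne\emptyset\quad\text{for some }r\le t\text{ with }r/T\in I.$$
A child's box is contained in its parent's box, so $\mathcal N(\mathbf y)$ is closed under taking parents. When it is finite, it defines a tube $c(\mathbf y)$ with $B_I=B(I)$, and $\mathbf y$ follows this tube.

Suppose that another path $\mathbf y'$ follows $c(\mathbf y)$. Membership of a cell in the tree is determined by its box. Hence $\mathcal N(\mathbf y')$ contains every cell of $\mathcal N(\mathbf y)$ and no cell of its frontier. By closure under parents, the two trees are equal, and so $c(\mathbf y')=c(\mathbf y)$.

Moreover, each observation time $r/T$ lies in a frontier cell. The box of that cell contains $y'_r$ and does not meet $H_r$. Therefore $\mathbf y'$ survives.

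Let $\mathcal C_t$ be the set of all tubes of the form $c(\mathbf y)$ with size at most $R$. We have shown that a path follows at most one of them, and only if it survives. This proves the pathwise inequality. It remains to show that, outside an event of probability $\eta$, every surviving path has a finite tree and a tube of size at most $R$.

*Step 2: a large tree has many critical windows.* Put $A=\sqrt m\,(96\Lambda_1+3)$. Fix an integer $n\ge1$, and suppose that the event of Lemma EC.1 holds. We claim that
$$|\mathcal N(\mathbf y)|\ge n\quad\Longrightarrow\quad N\ge n/2-1-\log_4(T/t_0).\tag{6}$$

Choose a tree $\mathcal N_0\subseteq\mathcal N(\mathbf y)$ with exactly $n$ cells. Call a cell *initial* if its left endpoint is zero. An initial cell in $\mathcal N(\mathbf y)$ has length at least $t_0/T$, so there are at most $1+\log_4(T/t_0)$ of them.

For each other $I\in\mathcal N_0$, let $I^-$ be the cell of the same level immediately to its left. The parent of $I^-$ is either the parent of $I$ or that parent's left neighbor. Adding all the cells $I^-$ to $\mathcal N_0$ therefore gives a tree with at most $2n$ cells. By Lemma EC.1,
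$$\sum_{\text{noninitial }I\in\mathcal N_0}\big(D(I)+D(I^-)\big)\le24\Lambda_1n.$$
It follows that at least $n/2-1-\log_4(T/t_0)$ noninitial cells of $\mathcal N_0$ satisfy $D(I)+D(I^-)\le48\Lambda_1$.

Let $I$ be one of these cells, with level $j$. Choose $r\le t$ with $r/T\in I$ and $B(I)\cap H_r\ne\emptyset$. Since $\operatorname{wd}(B(I))\le D(I)+2$, we have
$$\operatorname{dist}(y_r,H_r)\le\sqrt m\,(48\Lambda_1+2)\,2^{-j}.$$
If at least one third of $I$ precedes $r/T$, let $I'=I$. Otherwise, let $I'$ be $I$ moved to the left by two thirds of its length. In either case, $I'$ is a window that contains $r/T$, and at least one third of it precedes $r/T$.

The left endpoint $s$ of $I'$ lies in the closure of $I^-$. Hence $\|y(s)-y_r\|\le48\Lambda_12^{-j}$, and so $\operatorname{dist}(y(s),H_r)<A2^{-j}$. Thus $I'$ is critical. Different cells give different windows, which proves (6).

*Step 3: choosing $n$.* Let
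$$n=\big\lceil2+2\log_4(T/t_0)+2C_2\big(1+\log(2/\eta)\big)\big\rceil.$$
The event of Lemma EC.1 fails with probability at most $e^{-n}\le\eta/2$. By Proposition 1, the event
$$\mathcal E_t\cap\big\{N\ge C_2(1+\log(2/\eta))\big\}$$
has probability at most $\eta/2$. Outside these two exceptional events, (6) shows that a surviving path has $|\mathcal N(\mathbf y)|<n$. The size of its tube is then at most
$$\sum_{I\in\mathcal N(\mathbf y)}(D(I)+2)\le(12\Lambda_1+2)\,n.$$
Since $\eta\le1/2$, this is at most $C_1\log\big(T/(t_0\eta)\big)$ for a suitable $C_1=C_1(m,\Lambda,\kappa)$. ∎

## EC.4. Proof of Theorem 2

*Construction of the instance.* Take a simple graph with vertices $2,\dots,T-1$ and a nonempty edge set $E$. For $\mathbf s\in[0,1]^T$, define
$$F(\mathbf s)=\sum_{\{i,j\}\in E,\ i<j}\big[2(1-s_i)s_j+(1-s_1)s_i+(1-s_j)s_T\big].$$
Collecting terms gives $F(\mathbf s)=\sum_{1\le i<j\le T}\beta_{ij}(1-s_i)s_j$, with integers $0\le\beta_{ij}\le T$.

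The function $F$ is multilinear, nonincreasing in $s_1$ and nondecreasing in $s_T$. It therefore has a binary maximizer with $s_1=0$ and $s_T=1$. For such vectors, the term of edge $\{i,j\}$ equals $1+s_i+s_j-2s_is_j$. The maximum $F^*$ is thus $|E|$ plus the size of a maximum cut, and $F^*\le T^2$.

Let $X_t=\sqrt T\,y_t$, which is a standard Gaussian random walk, and let the state be $\mathbf x(t)=(X_1,\dots,X_t)$. Put
$$\zeta=\frac1{32T^4},\qquad\Delta=\frac{\zeta^2}{2\pi T^4}.$$
Suppose that $i<j$ are the first two periods in which $X$ is positive, and that $X_i,X_j\le\zeta$. In this case set
$$g_j=\beta_{ij}\,\big(i(j-i)\big)^{3/2}/T^4.$$
All other rewards are zero. The reward $g_j$ is a function of $\mathbf x(j)$ and lies in $[0,1]$.

*A random walk estimate.* For $v,v'\in[0,\zeta]$, let $f_k(v,v')$ be the density at $v'$ of a $k$-step walk started at $v$, multiplied by the probability that the corresponding bridge is nonpositive at all intermediate steps.

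For the bridge from zero to zero, this probability is $1/k$. Indeed, its increments are exchangeable, and almost surely exactly one of their $k$ cyclic shifts has all intermediate partial sums nonpositive.

The bridge from $v$ to $v'$ is the zero bridge plus a function with values in $[0,\zeta]$. Each intermediate value of the zero bridge has variance at least $1/2$, and hence density at most one. The probability in question thus lies between $1/k-k\zeta$ and $1/k$. Also, $1-\zeta\le e^{-(v-v')^2/(2k)}\le1$. For $k\le T$, we conclude that
$$\frac{1-2T^2\zeta}{\sqrt{2\pi}\,k^{3/2}}\le f_k(v,v')\le\frac1{\sqrt{2\pi}\,k^{3/2}}.\tag{7}$$

*Values of policies.* Consider a memoryless policy that stops in period $t$ with probability $h_t(X_t)$, and let $s_t=\zeta^{-1}\int_0^\zeta h_t(v)\,dv$. To collect the reward associated with $(i,j)$, it must continue in period $i$ and stop in period $j$. Its value is therefore at most
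$$\sum_{i<j}\frac{\beta_{ij}(i(j-i))^{3/2}}{T^4}\int_0^\zeta\!\!\int_0^\zeta f_i(0,v)\,f_{j-i}(v,v')\,(1-h_i(v))\,h_j(v')\,dv\,dv'.\tag{8}$$
By (7), this is at most $\Delta F(\mathbf s)\le\Delta F^*$.

Conversely, let $\mathbf s$ be a binary maximizer of $F$. The linear policy that stops when $s_ty_t>0$ never stops at a nonpositive value, so its value equals (8). By (7),
$$J^*_{\rm lin}\ge(1-4T^2\zeta)\,\Delta F^*\ge\Delta(F^*-1/8).$$

*The reduction.* Run the assumed algorithm with a rational $\epsilon\in[\Delta/16,\Delta/8]$. With probability at least $2/3$, the returned policy has value between $\Delta(F^*-1/4)$ and $\Delta F^*$. Estimate this value to within $\Delta/5$ from $O(\Delta^{-2})$ trajectories, with failure probability at most $1/20$. Dividing by $\Delta$ and rounding to the nearest integer recovers $F^*$.

Since $1/\Delta$ is polynomial in $T$, and Gaussian variables can be sampled to polynomially many bits in polynomial time, this is a bounded-error polynomial-time algorithm for MAX-CUT. ∎

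## EC.5. Proof of Theorem 3

Let $L(\mathbf w)=\mathbb E[\ell(\mathbf w)]$, and let $\hat L(\mathbf w)$ be its sample average. Problem (3) maximizes $\hat L$ over $[0,1]^d$.

*Step 1: $L(\mathbf w)\le J(\pi_{\mathbf w})$.* Fix a trajectory. The scores are nonnegative, so the probability that $\pi_{\mathbf w}$ has not stopped by period $t$ is $\bar S_t=\min\{S_0,\dots,S_t\}$. Put $p_t=S_{t-1}-S_t$ and $q_t=\bar S_{t-1}-\bar S_t$. Then
$$0\le q_t=(\bar S_{t-1}-S_t)_+\le(p_t)_+.$$
Using $0\le g_t\le1$, we obtain
$$\begin{aligned}\sum_tg_t(p_t-q_t)&\le\sum_t\big((p_t)_+-q_t\big)\\&=\Big(1-S_T+\sum_t(-p_t)_+\Big)-(1-\bar S_T)\ \le\ \sum_t(-p_t)_+.\end{aligned}$$
Thus $\ell(\mathbf w)\le\sum_tg_tq_t$. The right side is the expected reward of $\pi_{\mathbf w}$ on the trajectory, and taking expectations proves the claim.

*Step 2: approximating a thick policy.* Each summand of (2) is a $2$-Lipschitz function of $p_t$, and each score appears in at most two summands. For two sequences of scores with $S_0=S_0'=1$, the corresponding values of (2) therefore satisfy
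$$|\ell-\ell'|\le4\sum_{t=1}^T|S_t-S'_t|.\tag{9}$$

Let $\pi$ be a $\kappa$-thick policy. Apply Theorem 1 for every $t$, with $t_0=1$ and $\eta=\epsilon/(8T)$. Define $w^\pi_{t,c}=\mathbb I\{c\in\mathcal C_t\}$. The resulting scores satisfy $\mathbb E\big|S_t-\mathbb I\{\tau_\pi>t\}\big|\le\eta$. With the scores $S'_t=\mathbb I\{\tau_\pi>t\}$, expression (2) equals $g_{\tau_\pi}$. By (9),
$$L(\mathbf w^\pi)\ge J(\pi)-4T\eta=J(\pi)-\epsilon/2.$$

*Step 3: uniform convergence.* By (9), $|\ell(\mathbf w)-\ell(\mathbf w')|\le4d\,\|\mathbf w-\mathbf w'\|_\infty$. Since $\ell(\mathbf 0)=g_1\ge0$, this and Step 1 give $-4d\le\ell\le1$.

Take a net of $[0,1]^d$ with radius $\epsilon/(64d)$ in the maximum norm and at most $(65d/\epsilon)^d$ points. At each point, Hoeffding's inequality gives
$$\mathbb P\big(|\hat L-L|>\epsilon/8\big)\le2\exp\Big(-\frac{\Omega\epsilon^2}{800d^2}\Big).$$
Moving from a point to its nearest net point changes each of $L$ and $\hat L$ by at most $\epsilon/16$. By the union bound and the choice of $\Omega$, we have $\sup_{\mathbf w}|\hat L(\mathbf w)-L(\mathbf w)|\le\epsilon/4$ with probability at least $1-\delta$.

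On this event, every $\kappa$-thick policy $\pi$ satisfies
$$J(\pi_{\hat{\mathbf w}})\ge L(\hat{\mathbf w})\ge\hat L(\hat{\mathbf w})-\frac\epsilon4\ge\hat L(\mathbf w^\pi)-\frac\epsilon4\ge L(\mathbf w^\pi)-\frac\epsilon2\ge J(\pi)-\epsilon.$$
Taking the supremum over $\pi$ proves the performance guarantee. The same chain gives the stated bounds on $\hat v=\hat L(\hat{\mathbf w})$.

*Step 4: running time.* By Theorem 1(a), $d\le T2^{14mR}$. This is at most a power of $T/\epsilon$ whose exponent depends only on $m$, $\Lambda$ and $\kappa$. A tube of size at most $R$ involves at most $4R+1$ cells, all of level at most $R$. Enumerating the tubes, evaluating them and solving (3), which has $d+\Omega T$ variables, therefore take polynomial time. ∎

## EC.6. Proof of Corollary 1

Let $k=\lfloor T(\epsilon/G)^{1/\alpha}\rfloor$. Let $t_1<\dots<t_n=T$ consist of $T$ and the multiples of $k+1$ in $[T]$. Then $n\le(G/\epsilon)^{1/\alpha}+1$.

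Allow the tube policy to stop only in these periods. Define scores only for them, and take the differences in (2) and (3) between consecutive scores. The tubes for period $t_i$ still use all observations up to $t_i$.

Apply Theorem 1 with $t_0=\lceil u_0T\rceil$ and $\eta=\epsilon/(8n)$. We may take $R=\lceil C_1\log(8n/(u_0\epsilon))\rceil$, and then $d\le n2^{14mR}$. Both are bounded independently of $T$.

The proof of Theorem 3 now applies with one change. In Step 2, the scores $\mathbb I\{\tau_\pi>t_i\}$ give the reward of $\pi$ delayed to the next allowed period. The delay is at most $k$ periods, so it costs at most $G(k/T)^\alpha\le\epsilon$ in expectation. The total loss is at most $2\epsilon$.

The sample size and the size of the linear program are bounded independently of $T$. Evaluating one tube on one trajectory takes $O(mRT)$ arithmetic operations, which gives the stated cost. ∎

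## EC.7. Proof of Proposition 2

Consider a classification problem with example $\xi$ and label $b\in\{0,1\}$. We construct a stopping problem in which the states before period $T$ depend only on $\xi$, and the label is revealed in period $T$. Set $g_t=1/2$ for $t<T$ and $g_T=1-b$.

Every policy $\pi$ defines a possibly randomized classifier, which predicts $1$ exactly when $\pi$ stops before period $T$. We have
$$J(\pi)\le\tfrac12\,\mathbb P(\text{the prediction is correct})+\tfrac12\,\mathbb P(b=0),$$
with equality if the policy always stops on reaching period $T$. Hence a policy with value at least $J^*_{\rm lin}-\epsilon$ gives a classifier whose accuracy is at least that of every classifier defined by a linear policy, minus $2\epsilon$. The classifier can be made deterministic, and the success probability amplified, by independent repetition and validation on fresh examples.

*Proof of part (a).* Let $\xi\in\{0,1\}^{T-1}$ list a set of Boolean variables and their negations. Put $y(0)=y(1)=0$ and $y(t/T)=\xi_t/T$ for $1\le t<T$, and interpolate linearly. Take $\xi$ to be $\mathcal F_0$-measurable. Then $a=0$ and $|\mu|\le1$.

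Every disjunction of literals is the classifier of a linear policy, which stops when $y_t>0$ in the periods corresponding to its literals. A polynomial-time algorithm would therefore agnostically learn disjunctions and, after complementing the labels, conjunctions. This contradicts the result of Daniely and Vardi (2021).

*Proof of part (b).* Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $T=2$. Complete $y(1/2)=\xi/\sqrt2$ to a standard Brownian motion using independent randomness, and reveal the label at time one. The classifiers of linear policies are the halfspaces in $\xi$. A polynomial-time algorithm would therefore contradict the result of Diakonikolas et al. (2023). ∎
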